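# The Start-up Cost of Generalization-Based Data Collection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the client-server-to-user (CS2U) model of Zhang and Zhang, each respondent generalizes her own tuple after seeing only the multiset of tuples collected so far. We ask how well any method in this model can do under a weak privacy requirement: a respondent whose sensitive value is unique may disclose it with probability at most $\delta$. Suppose that the sensitive attribute has a flat taxonomy with $m$ leaves, and that each quasi-identifier has a fixed number $K\ge2$ of generalizations. We show that, in the worst case and up to factors polylogarithmic in $1/\delta$,
$$\min\{\,m^{1/K},\ (\ln m/\delta^2)^{1/(K+1)},\ 1/\delta\,\}$$
respondents must withhold their sensitive values before the first one is collected, even if only a constant number of values occur. A server that sees the original tuples needs $O(\log(1/\delta))$. We give a matching protocol for independently drawn values. Among respondents with a common quasi-identifier, it also makes any single snapshot of the collected data differentially private. If the server publishes a random string, the cost becomes $\min\{m^{1/K},\delta^{-1/(K+1)}\}$, again up to polylogarithmic factors.

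## 1 Introduction

Suppose that a pharmacologist, Maria, runs an on-line survey in which patients type the name of a remedy they use. Popular answers are what she wants to study. An answer given by only one patient may identify that patient and should never be submitted. If the survey website could read all the answers, it would simply drop the rare ones. Maria's patients, however, want to anonymize their answers before sending them.

Zhang and Zhang [1] designed a framework for such applications. In their CS2U model, the server shows each respondent the anonymous tuples it has received, and she replies with a generalization of her own tuple. Submitted tuples are truthful and are never modified. In their experiments, the utility of the collected data was competitive with that of publishing methods that see all the original tuples.

Their privacy measure does not protect a patient with a unique answer (see Example 1), and adding this protection raises a difficulty. Someone must be the first to disclose each popular answer. She needs evidence that others share it, and that evidence must be carried by tuples that disclose no answer at all. We determine, up to logarithmic factors, how many tuples this takes.

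### 1.1 Our Contributions

We consider a sensitive attribute with a flat taxonomy of $m$ leaves, and quasi-identifiers with a fixed number $K$ of generalizations each.

1. We prove a lower bound on the number of respondents that any CS2U protocol protecting unique values needs before it collects one sensitive value. The bound holds regardless of computing power. For $m=\lceil\delta^{-2}\rceil$ it is $\Omega(\delta^{-2/(K+1)})$, exponentially more than a server with the original tuples needs.
2. We give protocols that match the bound for all $m$ and $\delta$, up to polylogarithmic factors in $1/\delta$. When sensitive values are drawn independently, every frequent value is, with high probability, collected without any generalization after the start-up period. Within a group of respondents who share a quasi-identifier, any one snapshot of the data is differentially private.
3. We show that a public random string lowers the exponent $2/(K+1)$ to exactly $1/(K+1)$ when $K\ge2$. When the quasi-identifier cannot be generalized ($K=1$), the cost is about $1/\delta$ with or without the string, even for a small domain.

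### 1.2 Related Work

A server holding the original data can combine truthful output with differential privacy [2], as Li, Qardaji and Su showed for sampled $k$-anonymization [3]. It can release a value once $O(\varepsilon^{-1}\log(1/\delta))$ people hold it [4]. Desfontaines et al. [5] found the optimal rule for this task, and recent lower bounds for domain discovery have the same logarithmic dependence on $1/\delta$ [6]. Our bound is polynomial in $1/\delta$ on wide domains, and it holds for every $\varepsilon$. We know of no published lower bound on utility that is specific to the CS2U model. The hardness result of [1] concerns computation.

Our privacy requirement is a probabilistic form of $z$-anonymity [7] with $z=2$. Brunn and Tschorsch [8] decentralize $z$-anonymity by letting gateways exchange masked counting structures. We measure the cost when the collected tuples are the only means of coordination.

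Our setting also resembles pan-privacy [9, 10], from which we borrow the idea of loading a counter with noise before using it. It differs in two ways. First, the state can change only by gaining one truthful tuple. Second, our adversary sees one state, rather than one state together with a final output. The memory lower bounds of Epasto, Lyu and Manurangsi [11] concern users who contribute many times, whereas each of our respondents contributes once.

Technically, the closest work is on identification codes [12], in which a receiver tests whether one particular message was sent. Sarkar and Dey [13] determine how many messages a single sender can identify through a multiset of symbols. We share their starting point of counting multisets. In our problem, however, many respondents must build the codeword privately, and any later arrival may be the receiver. Our lower bound uses Alon's theorem on perturbed identity matrices [14]. Our protocol obtains a small hash family by the sampling argument of Newman [15].

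### 1.3 Road Map

Section 2 defines the model and the problem. Section 3 states the main theorem, proves the lower bound and describes the protocols. Section 4 proves their privacy and utility, and Section 5 discusses the scope of the results.

## 2 The Start-up Problem

A tuple has the form $\langle q,v\rangle$, where $q$ is the quasi-identifier (QI) and $v$ is the sensitive attribute (SA). Each QI attribute has a taxonomy whose leaves lie at a common depth. A *pattern* is a choice of one level in each QI taxonomy. We number the patterns $1,\dots,K$, so every original QI value has exactly $K$ generalizations, itself included.

The SA taxonomy consists of a root $*$ and a set $V$ of $m$ leaves. A submitted tuple is *blank* if its SA value is $*$, and *open* otherwise.

Respondents arrive one at a time, and $G_i$ denotes the multiset of the first $i$ submitted tuples. A *protocol* is any randomized rule that maps the original tuple of respondent $i$, together with $G_{i-1}$, to a generalization of that tuple. Respondents use independent private coins. In a *seeded* protocol, the rule may also read a public random string $\sigma$ drawn independently of the data. In an *unseeded* protocol, as in [1], $\sigma$ is empty.

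*Example 1.* Take the privacy measure of [1] with uniform weights, threshold $\tau=0.3$ and $m\ge3$, and let two respondents share the QI value $q$. The optimal tuple for the first is $\langle q,*\rangle$. If the second submits her original tuple, her estimated linking probability is $(1+1/m)/2\le1-\tau$. She therefore submits it, whatever her SA value is. An adversary who knows that the first respondent cannot have that value links it to the second with certainty.

### 2.1 Privacy Measures

**Definition 1.** A protocol is *$\delta$-safe* if, for every sequence of original tuples, each respondent whose SA value occurs nowhere else in the sequence submits an open tuple with probability at most $\delta$.

Two distributions $\mu,\mu'$ are *$(\varepsilon,\delta)$-close* if $\mu(S)\le e^\varepsilon\mu'(S)+\delta$ and $\mu'(S)\le e^\varepsilon\mu(S)+\delta$ for all events $S$.

**Definition 2.** A protocol is *$(\varepsilon,\delta)$-private* if the following holds. Take any two sequences in which all respondents have one common QI value and which differ in the SA value of one respondent. Then for every $i$, the two distributions of $(\sigma,G_i)$ are $(\varepsilon,\delta)$-close.

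Definition 2 concerns an adversary who sees one snapshot, such as a respondent or the final user. Some restriction of this kind is necessary, since $G_{i-1}$ and $G_i$ together reveal the tuple submitted by respondent $i$.

On sequences with a common QI value, Definition 2 implies Definition 1 for every $\varepsilon$. Indeed, once a unique value $v$ is replaced by another value, the event that $v$ is collected has probability zero. Our lower bound uses only such sequences, so it applies under either definition.

### 2.2 Utility Measures

Fix an integer $\ell\ge1$. We let the SA values be drawn independently from a distribution $\pi$ that the protocol does not know.

**Definition 3.** A protocol *starts by* $N$ if $G_N$ contains an open tuple with probability at least $1/2$ whenever all respondents have a common QI value and $\pi$ is uniform on $\ell$ values.

It *completes by* $N$ if the following holds for all fixed QI values, every $\pi$, and every $v$ with $\pi(v)\ge1/\ell$. With probability at least $1-\delta$, the value $v$ occurs in $G_N$ and every later holder of $v$ submits her original tuple.

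For $\delta\le1/2$, completing implies starting. We prove lower bounds for starting and upper bounds for completing.

In the information loss measure of [1], a blank tuple loses at least $(m-1)/m$. A protocol that does not start by $N$ therefore has expected total loss at least $N/4$ for some $\pi$.

### 2.3 Problem Statement

The *start-up problem* is to find the least $N$ by which a $\delta$-safe protocol can start. Throughout, $m\ge2\ell$, $0<\delta\le1/10$ and $0<\varepsilon\le1$. Constants in asymptotic notation may depend on $K$, $\ell$ and $\varepsilon$, but not on $m$ or $\delta$.

We will use the following noise. Let
$$\varepsilon_0=\varepsilon/2,\qquad \delta_0=\delta/6,\qquad \theta=2\lceil\ln(1/\delta_0)/\varepsilon_0\rceil+2,$$
and let $\nu$ be the distribution on $\{1,\dots,\theta\}$ with $\nu(k)\propto e^{-\varepsilon_0|k-(\theta+1)/2|}$. Adjacent probabilities differ by a factor of at most $e^{\varepsilon_0}$, and $\nu(1)=\nu(\theta)\le\delta_0$. Hence, for $Z\sim\nu$,
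$$Z\text{ and }Z+1\text{ are }(\varepsilon_0,\delta_0)\text{-close.}\tag{1}$$

As a baseline, a server that sees the original tuples can use noisy thresholds [4, 5]. It draws a secret $Z_v\sim\nu$ for each $v$ and blanks the first $Z_v$ holders of $v$. This never discloses a unique value. It is $(\varepsilon,\delta)$-private by two applications of (1), and it starts by $\ell\theta+1=O(\log(1/\delta))$.

## 3 Analysis and Solution

### 3.1 Theoretical Results

Define $\Phi$ by the following table.

| | Unseeded | Seeded |
|---|---|---|
| $K=1$ | $1/\delta$ | $1/\delta$ |
| $K\ge2$ | $\min\{m^{1/K},\ (\ln m/\delta^2)^{1/(K+1)},\ 1/\delta\}$ | $\min\{m^{1/K},\ \delta^{-1/(K+1)}\}$ |

**Theorem 1.** *In the model of Section 2, with $K$, $\ell$ and $\varepsilon$ fixed, the following hold in each case of the table.*

1. *If a protocol is $\delta$-safe or $(\varepsilon,\delta)$-private and starts by $N$, then $N=\Omega(\Phi/\log^{1/3}(1/\delta))$.*
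2. *Some protocol is both $\delta$-safe and $(\varepsilon,\delta)$-private and completes by $O(\Phi\log^2(1/\delta))$.*

Part 1 follows from the next theorem, whose constants are absolute.

**Theorem 2.** *Let $n=\lfloor m/\ell\rfloor$. Suppose that a protocol is $\delta$-safe on sequences with a common QI value and starts by $N$.*

*(a) If it is unseeded and $K\ge2$, then*
$$N\ge\min\{(n/2)^{1/K},\ (8\delta^2)^{-1/(K+1)}\}.\tag{2}$$
*Moreover, for an absolute constant $c>0$,*
$$N\ge c\cdot\min\Big\{n^{1/K},\ \Big(\frac{\ln n}{\delta^2\ln(1/\delta)}\Big)^{1/(K+1)},\ \frac1\delta\Big\}.\tag{3}$$

*(b) If it is seeded, then $N\ge\min\{(n/8)^{1/K},\ (8\delta)^{-1/(K+1)}\}$.*

*(c) If $K=1$, then $N\ge1/(4\delta)$, with or without a seed.*

We need two facts about a real $r\times r$ matrix $A$ with unit diagonal and off-diagonal entries at most $\eta$ in absolute value. First, the trace is at most the sum of the singular values, so Cauchy–Schwarz gives
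$$\operatorname{rank}A\ge\frac{(\operatorname{tr}A)^2}{\|A\|_F^2}\ge\frac r{1+r\eta^2}\ge\frac12\min\{r,\eta^{-2}\}.\tag{4}$$
Second, Alon [14] proved that for an absolute constant $c_0>0$,
$$\operatorname{rank}A\ge\frac{c_0\ln r}{\eta^2\ln(1/\eta)}\qquad\text{whenever } r^{-1/2}\le\eta<1/4.\tag{5}$$

*Proof of Theorem 2.* Fix a common QI value. Let $\pi_1,\dots,\pi_n$ be uniform on disjoint $\ell$-subsets of $V$. For a fixed $\sigma$ and a multiset $G$ of blank tuples, define two probabilities:

- $\mu_a(G)$ is the probability that the first $|G|$ respondents, drawn from $\pi_a$, submit exactly $G$;
- $p_a(G)$ is the probability that a respondent drawn from $\pi_a$ submits an open tuple on seeing $G$.

For $1\le i\le N$, define the $n\times n$ matrix
$$A_i(a,a')=\sum_{|G|=i-1}\mu_a(G)\,p_{a'}(G).$$
This is the probability that respondent $i$ submits the first open tuple when she is drawn from $\pi_{a'}$ and her predecessors from $\pi_a$.

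Only $K$ distinct blank tuples can be submitted, so the sum has at most $i^{K-1}$ terms. When $a\ne a'$, the value of respondent $i$ is unique among these $i$ respondents. Taking expectations over $\sigma$, we therefore have
$$\operatorname{rank}A_i\le N^{K-1},\qquad \mathbb E\,A_i(a,a')\le\delta\ \ (a\ne a'),\qquad \mathbb E\sum_{i\le N}A_i(a,a)\ge\frac12.\tag{6}$$

(a) Each $a$ has a position $i$ with $A_i(a,a)\ge1/(2N)$. Some position $i$ thus serves $r\ge n/N$ indices $a$. Restrict $A_i$ to these rows and columns, and divide each row by its diagonal entry. The resulting matrix has unit diagonal, off-diagonal entries in $[0,\eta]$ with $\eta=2N\delta$, and rank at most $N^{K-1}$. By (4),
$$2N^{K-1}\ge\min\{n/N,\ (2N\delta)^{-2}\},\tag{7}$$
which gives (2).

For (3), we may assume $N<1/(8\delta)$ and $N<n^{1/K}$. Then $\eta<1/4$, and $r>\sqrt n$ because $K\ge2$. If $\eta<r^{-1/2}$, then (4) gives $N^K\ge n/2$. Otherwise (5) gives
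$$N^{K-1}\ge\frac{c_0\ln n}{8N^2\delta^2\ln(1/\delta)}.$$
In both cases (3) follows.

(b) Let $A=\sum_{i\le N}A_i$. There are at most $N^K$ blank multisets of size less than $N$, and all $\mu_a(G)$ and $p_a(G)$ lie in $[0,1]$. So for every $\sigma$,
$$\sum_{a,a'}A(a,a')=\sum_G\Big(\sum_a\mu_a(G)\Big)\Big(\sum_ap_a(G)\Big)\ge\sum_G\Big(\sum_a\mu_a(G)p_a(G)\Big)^2\ge\frac{(\operatorname{tr}A)^2}{N^K}.$$
Diagonal entries of $A$ are probabilities. Taking expectations and using (6) and Jensen's inequality, we get $n+n^2N\delta\ge n^2/(4N^K)$. Hence $1/n$ or $N\delta$ is at least $1/(8N^K)$.

(c) There is now a single blank multiset of each size. Fix $\sigma$, and let $s_a(i)$ be the probability under $\pi_a$ that the first $i$ tuples are blank. Then $s_a(i)=s_a(i-1)(1-p_a(G))$, where $G$ is the blank multiset of size $i-1$. At step $i$, the product $s_1s_2$ drops by at most
$$s_1(i-1)\,s_2(i-1)\,\big(p_1(G)+p_2(G)\big)\le A_i(2,1)+A_i(1,2).$$
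Therefore $\frac12\ge\mathbb E\,s_1(N)\ge\mathbb E\,[s_1(N)s_2(N)]\ge1-2N\delta$. ∎

*Example 2.* Let SA values be nine-letter strings, and take $\ell=10$, $K=2$ and $\delta=10^{-9}$. By (2), an unseeded protocol needs at least 500,000 respondents to start. With $\varepsilon=1$, the baseline server blanks at most 94 holders of each value.

The same proof covers three variations of the model.

- **Abstention.** Respondents in [1] may decline to submit. Counting an abstention as one more kind of blank tuple only adds to what respondents see, so Theorem 2 holds with $K+1$ in place of $K$.
- **Deeper taxonomies.** Let $\omega$ be any SA node with $m$ children, and choose one leaf below each child. Call a tuple blank if it covers $\langle q,\omega\rangle$, and let $K$ be the number of such tuples. Theorem 2 then holds for $(\varepsilon,\delta)$-private protocols, and bounds the time until any value below $\omega$ is collected.
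- **Hints from the server.** If each respondent also receives $\beta$ bits computed from past submissions, the ranks in (6) and the left side of (7) grow by a factor of $2^\beta$. For $m\ge\delta^{-2}$, an unseeded protocol thus needs $\beta\ge(2-o(1))\log_2(1/\delta)$ to start in time polylogarithmic in $1/\delta$.

We turn to part 2 of Theorem 1. The case $\Phi=1/\delta$ is easy.

**Lemma 1.** *For every $K$, there is an unseeded, $\delta$-safe, $(0,\delta)$-private protocol that completes by $\lceil(2\ell/\delta)\ln(1/\delta)\rceil$.*

*Proof.* A respondent submits her original tuple if her SA value has already been collected. If it has not, she submits her original tuple with probability $\delta/2$, and a blank of pattern $K$ otherwise. Safety and the completion time are immediate.

The number of open tuples with value $v$ is a homogeneous Markov chain that takes one step per holder of $v$. Its first step moves with probability $\delta/2$, so its laws after $k$ and $k+1$ steps are within total variation distance $\delta/2$. Chains for different values are independent, and changing one respondent affects two of them. ∎

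From now on $K\ge2$.

### 3.2 Compute with Blank Tuples

Respondents will use their choice of pattern to write the hash of a frequent value into $G$. Holders of a value with that hash then get a brief opportunity to disclose it. Put
$$E=2\ell,\qquad L=\lceil C\ln(1/\delta)\rceil,\qquad D=\theta+L+1,$$
where $C=C(K,\ell,\varepsilon)$ is large. In particular, $L\ge\max\{192,8\ell\theta\}$.

**Hashing.** A *scheme of width* $W=2^w$ consists of integers $s,b\ge0$ with $s+b\le(K-1)w$, positive integers $J,M$ with $JM=W$, and a random function
$$h=(\mathrm{addr},\mathrm{slot}):V\to\{0,\dots,2^b-1\}\times\{1,\dots,J\}.$$
The function is determined by $\sigma$ and $s$ fair *key bits*. For all $u\ne v$ and all $j$, it must satisfy
$$\Pr[h(u)=h(v)\text{ and }\mathrm{slot}(v)=j]\le M\delta_0/L.\tag{8}$$

**Lemma 2.** *If $\Phi<1/\delta$, there is a scheme with $W=O(\Phi L)$ and $W\le2L/\delta_0$. It uses $\sigma$ only in the seeded case.*

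*Proof.* We distinguish which term of $\Phi$ is smallest.

If $\Phi=m^{1/K}$, let $W$ be the least power of two with $W^K\ge m$. Take $s=0$, $b=(K-1)w$, $J=W$, $M=1$, and let $h$ be a fixed injection.

If the protocol is seeded and $\Phi=\delta^{-1/(K+1)}$, let $W$ be the least power of two with $W^{K+1}\ge L/\delta_0$. Take $s,b,J,M$ as before, and let $\sigma$ specify a uniformly random $h$. The left side of (8) equals $W^{-(K+1)}$.

In the remaining case $\Phi=(\ln m/\delta^2)^{1/(K+1)}<1/\delta$. Let $W$ be the least power of two with $W^{K+1}\ge192L^2\ln m/\delta_0^2$. Then $W=O(\Phi L)$, and since $\ln m<\delta^{-(K-1)}$,
$$W\le2(192L^2)^{1/3}/\delta_0\le2L/\delta_0 .$$
Take $J=1$ and $M=W$, and choose powers of two with
$$\frac{2L}{\delta_0W}\le2^b\le\frac{4L}{\delta_0W},\qquad 6\cdot2^b\ln m\le2^s\le12\cdot2^b\ln m.$$
Then $2^{s+b}\le192L^2\ln m/(\delta_0W)^2\le W^{K-1}$.

Sample $2^s$ independent uniform address functions. By the Chernoff bound, a given pair $u\ne v$ collides under more than a fraction $2^{1-b}$ of them with probability at most $\exp(-2^{s-b}/3)\le m^{-2}$. So some family has no such pair. Fix it, and let the key select a member. Since $2^{1-b}\le M\delta_0/L$, (8) holds. ∎

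**Counters.** The protocol follows a fixed schedule, and a respondent who sees $G$ executes step $|G|+1$. Each step is assigned in advance to a counter $j\in\{1,\dots,K-1\}$ and is either an *up step* or a *down step*. Define
$$y_j=(\text{number of blanks of pattern }j\text{ in }G)-(\text{number of down steps of counter }j\text{ so far}).$$

In an up step, a blank of pattern $j$ *raises* $y_j$ by one, while a blank of pattern $K$ or an open tuple leaves it unchanged. In a down step, a blank of pattern $K$ *lowers* $y_j$ by one, while a blank of pattern $j$ leaves it unchanged. Unless told otherwise, a respondent submits the blank that changes nothing.

Let $R_v$ be the number of open tuples with value $v$. We call $(\sigma,y,R)$ the *state*. Every respondent can compute it. When all QI values agree, the state after step $i$ also determines $G_i$, because all open tuples will be original tuples.

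Between the operations Write, Gate and Erase below, each $y_j$ is $D$ times a $w$-bit number. The digits of these numbers, counter by counter and most significant first, form a *register* of $(K-1)w$ bits. The first $s$ bits hold the key, and the next $b$ bits hold an address $z$. Unwritten bits are zero.

**Draw.** This subroutine acts on a remainder $x$ of a counter, specified by the caller. Let $Z$ have a given distribution on $\{0,\dots,\theta\}$. In the $k$-th of $\theta$ up steps, if $x=k-1$, raise with probability $\Pr[Z\ge k\mid Z\ge k-1]$. Starting from $x=0$, this leaves $x$ distributed as $Z$. Starting from $x=\theta+1$, it does nothing.

**Write$(f,\gamma)$.** This operation writes the next register bit, given a predicate $f:V\to\{0,1\}$ and a threshold $\gamma>0$. Suppose the bit has weight $2^k$ in counter $j$. Put $x=y_j\bmod2^{k+1}D$, which is initially zero.

1. Draw $Z\sim\nu$.
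2. In each of $L$ up steps, the respondent, called a *voter*, raises if her value $v$ has $f(v)=1$. Afterwards $x<D$.
3. In each of $2^kD$ up steps, raise if $\gamma\le x<2^kD$.
4. In each of $D$ down steps, lower if $0<x<D$.

The bit becomes 1 exactly when $Z$ plus the number of votes is at least $\gamma$. Earlier bits remain readable throughout, so $f$ may depend on them.

**Gate$(j)$.** This operation lets holders of a value $v$ with $h(v)=(z,j)$ disclose it. Put $x=y_1\bmod D$. For $g=1,\dots,M$, run the following *window*.

1. Draw from the distribution that follows $\nu$ with probability $1/(M-g+1)$ and is 0 otherwise.
2. In each of $L$ up steps, a voter with $h(v)=(z,j)$ raises if $1\le x<\theta$, and submits her original tuple if $x=\theta$.
3. In each of $\theta$ up steps, raise if $1\le x\le\theta$.

After the last window, use $\theta+1$ down steps to lower $x$ to zero.

Exactly one window is *live*, meaning that it draws a nonzero $Z$. Before it $x=0$, and after it $x=\theta+1$. Its index is uniform on $\{1,\dots,M\}$, its noise has law $\nu$, and the two are independent of each other and of the past. After $c$ voters with hash $(z,j)$ have acted in the live window,
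$$x=\min\{\theta,Z+c\},\quad\text{and the window has produced }(Z+c-\theta)_+\text{ open tuples.}\tag{9}$$

**Erase.** For each counter $j$, holding $s_j$ key bits, use $WD$ down steps and lower whenever $y_j$ is not a multiple of $2^{w-s_j}D$. This clears the address and keeps the key.

### 3.3 Create Anonymous Tuples

Figure 1 gives the schedule, with $\rho=\varepsilon_0/(2EW)$. Each pass through lines 3–6 is an *epoch*. It locates one quantile of the address distribution by binary search and runs the gates for that address.

```
Input:  an original tuple with SA value v, the collected multiset G
Output: a generalization of the tuple
Method: execute step |G|+1 of the following schedule.
1. repeat s times: Write(0, θ/2 + 1);          // fair key bits
2. for e = 1, ..., E do
3.    for k = b-1 down to 0 do
4.       Write(f, eL/E), where f(u) = 1 iff addr(u) ≥ z + 2^k;
5.    for j = 1, ..., J do Gate(j);
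6.    Erase;
7. final phase (up steps, without end):
      submit the original tuple with probability
         0 if R_v = 0,   ρ if 1 ≤ R_v ≤ EL,   1 if R_v > EL,
      and a blank of pattern K otherwise.
```

**Fig. 1.** The collection protocol

A hash collision can let a rare value through some gate with a total probability much larger than $\delta$. The slow rate $\rho$ in line 7 protects a later holder of such a value.

## 4 Guarantees of the Protocol

### 4.1 Protection of Respondents

**Theorem 3.** *With any scheme satisfying (8), the protocol in Figure 1 is $\delta$-safe and $(\varepsilon,\delta)$-private.*

*Proof.* Introduce a dummy value $\bot$ for the analysis. Its holder follows the schedule, but she never raises as a voter and never submits an open tuple. Fix a sequence of SA values in which respondent $i$ holds $v$. We prove the following claim.

> Replacing the value of respondent $i$ by $\bot$ gives an $(\varepsilon_0,2\delta_0)$-close distribution of the state after step $i$.

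The claim suffices. Earlier states are unaffected, and later states are obtained by applying the same random map on both sides. Passing from $v$ to $\bot$ to another value gives closeness with parameters $2\varepsilon_0=\varepsilon$ and $2(1+e^{\varepsilon_0})\delta_0\le\delta$, which is Definition 2.

For safety, note that the law of the state does not depend on the QI values. If $v$ is unique, then $R_v=0$ surely after the replacement. So respondent $i$ discloses $v$ with probability at most $2\delta_0\le\delta$.

The value of respondent $i$ matters only in the following three cases.

*Case 1: she is a voter in a Write.* Condition on the state before that operation, and let $c$ be the number of votes cast in it before hers. The state after step $i$ is a fixed function of $Z+c+f(v)$, or the same function of $Z+c$ after the replacement. The claim follows from (1).

*Case 2: she is a voter in Gate$(j)$.* Say that a gate voter *collides* if all of the following hold:

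- her value $u$ differs from $v$, and $h(u)=h(v)$;
- her window belongs to a call of Gate$(\mathrm{slot}(v))$;
- her window is live.

The live index is independent of $h$. By (8), each gate voter collides with probability at most
$$\frac1M\cdot\frac{M\delta_0}L=\frac{\delta_0}L.\tag{10}$$
So, except with probability $\delta_0$, no earlier voter in the window of respondent $i$ collides.

Condition on the state before this Gate and on its live index, assuming no such collision. If her window is not live or $h(v)\ne(z,j)$, she behaves exactly like a holder of $\bot$. Otherwise, all $c$ earlier voters in the window with hash $(z,j)$ hold $v$. By (9), the state is a fixed function of $Z+c+1$, or the same function of $Z+c$ after the replacement. The claim follows from (1).

*Case 3: she arrives in the final phase.* A step of this phase changes only one count $R_u$, with a probability that depends only on $R_u$. These steps commute, so we may move respondent $i$ to the beginning of the phase and treat the others as post-processing.

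Let $X$ be the state at that beginning, and let $\mu$ be its law. Let $X^+$ be $X$ with $R_v$ increased by one. Each epoch has at most one live window that can disclose $v$, so $R_v\le EL$ in $X$. A holder of $\bot$ leaves $X$ unchanged. A holder of $v$ changes it to $X^+$ with probability $\rho$ if $R_v\ge1$, and otherwise leaves it unchanged. The resulting law $\mu'$ satisfies
$$(1-\rho)\mu(S)\le\mu'(S)\le\mu(S)+\rho\Pr[R_v\ge1,\ X^+\in S].\tag{11}$$
Since $1-\rho\ge e^{-\varepsilon_0}$, it remains to bound the last probability.

Condition on $\sigma$, the key, the addresses found in all epochs, and all live indices. A Gate restores the counters, and no step before the final phase reads $R$. The noises of the live windows therefore remain independent with law $\nu$.

There are $EWL$ gate voters in all. By (10), the conditioning produces a collision with probability at most $EWδ_0$. Suppose that it produces none.

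Each epoch $e$ contains at most one call of Gate whose target $(z,j)$ equals $h(v)$. Such a call discloses only $v$. By (9), it adds $(Z_e+c_e-\theta)_+$ to $R_v$, where $Z_e$ is its noise and $c_e$ is fixed by the conditioning. No other call discloses $v$.

Discard the outcomes in which some $Z_e$ equals $\theta$. They have probability at most $E\delta_0$. In each remaining outcome with $R_v\ge1$, find the first $e$ with $Z_e+c_e>\theta$ and increase $Z_e$ by one. This map has three properties:

- it is injective, because that first index is the same in the new outcome;
- it turns $X$ into $X^+$;
- it reduces the probability of the outcome by a factor of at most $e^{\varepsilon_0}<2$.

Averaging over the conditioning, we obtain
$$\Pr[R_v\ge1,\ X^+\in S]\le2\mu(S)+E\delta_0+EW\delta_0\le2\mu(S)+2EW\delta_0.$$
With $\rho=\varepsilon_0/(2EW)$, (11) now gives $\mu'(S)\le(1+\varepsilon_0)\mu(S)+\varepsilon_0\delta_0$. This proves the claim. ∎

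### 4.2 Utility of Collected Data

**Theorem 4.** *With the scheme of Lemma 2, the protocol in Figure 1 completes by $O(WL)=O(\Phi\log^2(1/\delta))$.*

*Proof.* Writing a bit of weight $2^k$ takes $O(2^kD)$ steps, so writing the whole register takes $O(KWD)$. In each epoch, the gates take $O(JMD)=O(WD)$ steps and Erase takes $O(KWD)$. The final phase therefore begins after $O(WL)$ steps.

Let $\pi(v)\ge1/\ell$, and condition on $h$, which is independent of the data. Put $z^*=\mathrm{addr}(v)$ and $F(a)=\Pr_{u\sim\pi}[\mathrm{addr}(u)\ge a]$. Then $F(z^*)-F(z^*+1)\ge1/\ell$. Since $E=2\ell$, some $e\in\{1,\dots,E\}$ satisfies
$$F(z^*+1)+\frac1{4\ell}\le\frac eE\le F(z^*)-\frac1{4\ell}.$$

Consider a Write in epoch $e$. If $z+2^k\le z^*$, the expected number of votes exceeds the threshold $eL/E$ by at least $L/(4\ell)$. If $z+2^k>z^*$, it falls short by at least that much. The noise is at most $\theta\le L/(8\ell)$. By Hoeffding's inequality, the written bit indicates whether $z+2^k\le z^*$, except with probability
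$$\xi=\exp\big(-L/(32\ell^2)\big).$$
So epoch $e$ finds $z=z^*$, except with probability $b\xi$.

The live window of Gate$(\mathrm{slot}(v))$ in that epoch contains at least $\theta$ holders of $v$, except with probability $\xi$. Since $Z\ge1$, the $\theta$-th of them finds $x=\theta$ and discloses $v$. Thus $R_v\ge1$ when the final phase begins.

Each step of the final phase then increases $R_v$ with probability at least $\rho/\ell$. By the Chernoff bound, $R_v$ exceeds $EL$ within $\lceil2EL\ell/\rho\rceil=O(WL)$ steps, except with probability $e^{-EL/4}\le\xi$. From then on, every holder of $v$ submits her original tuple.

The total failure probability is at most $(b+2)\xi$, where $b\le K\log_2(2L/\delta_0)$. This is at most $\delta$ when $C$ is large enough. ∎

Lemma 1 and Theorems 3 and 4 together prove part 2 of Theorem 1.

## 5 Conclusions

For a flat sensitive attribute and a fixed number of QI patterns, we have determined the cost of protecting unique values in the CS2U model, up to polylogarithmic factors. On wide domains, no choice of generalization algorithm comes close to a server that sees the original data. Strengthening safety to single-snapshot differential privacy within a QI group costs only polylogarithmic factors more.

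The results also support the decision in [1] to generalize both QI and SA. The choice of QI pattern is the only channel through which respondents can learn that a value is common before anyone discloses it.

The lower bound is strong when a taxonomy node has many children and few tuples cover it, and it becomes weak when $K$ is large. Our protocols assume that respondents follow the schedule, and one of our hash families is only shown to exist. We leave open the exact logarithmic factors, and whether the same start-up time allows differential privacy across different QI groups.
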